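# Best attainable convergence rates of extreme and intermediate order statistics

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Let $M_{n,r}$ be the $r$th largest of $n$ independent observations with a common distribution. A continuous parent can be transformed so that its maximum has exactly an extreme value law. We prove that every fixed rank $r\ge2$ meets a barrier instead. Over all parents and all affine normalizations, the best uniform rate of convergence to the limit with extreme value index $\gamma$ is $n^{-2}$ if $\gamma\ne1$, and $n^{-4}$ if $\gamma=1$. For nondecreasing ranks with $r_n\to\infty$ and $r_n=o(n)$, the corresponding best rates are $r_n/n^2$ and $r_n^3/n^4$, and the best rate of normal approximation is $1/r_n$. In each case we find the least possible upper limit of the scaled error and a parent attaining it. For fixed rank we also characterize, without smoothness assumptions, the parents whose error is bounded by a multiple of a given monotone doubling rate.

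## 1 Introduction

The limit laws of upper order statistics of a fixed rank form a one-parameter family. Let $X_1,X_2,\dots$ be independent with distribution function $F$, and let $M_{n,r}$ be the $r$th largest of the first $n$. Let $S_r$ have the gamma density $f_r(s)=s^{r-1}e^{-s}/(r-1)!$, and put
$$
\phi_\gamma(s)=\int_s^1u^{-\gamma-1}du,\qquad H_{\gamma,r}(x)=\mathbb P\big(\phi_\gamma(S_r)\le x\big),\qquad\gamma\in\mathbb R. \tag{1.1}
$$
By Smirnov (1949), every nondegenerate limit of $(M_{n,r}-b_n)/a_n$ with fixed $r$ is of type $H_{\gamma,r}$. The Gumbel case is $H_{0,r}(x)=\Lambda_r(x)=\exp(-e^{-x})\sum_{j<r}e^{-jx}/j!$.

The speed of convergence depends on the scale of measurement. For normal maxima it is $1/\log n$ (Hall, 1979), and squaring the order statistics improves it to $1/(\log n)^2$ (Hall, 1980). Lu and Peng (2019) expanded the law of $|M_{n,r}|^p$ for the general error distribution $\mathrm{GED}(v)$. They obtained the rate $1/\log n$ for $p\ne v$, the rate $1/(\log n)^2$ for $p=v\ne1$, and the rate $1/n$ for $p=v=1$. Wadsworth et al. (2010) and Shekhawat (2014) studied other accelerating transformations. A second device is the penultimate approximation, in which $\gamma$ varies with $n$; see Cohen (1982).

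These results raise the question of how far the acceleration can go. For the maximum there is no obstacle. An extreme value parent gives zero error, and Rootzén (1984) showed that every exponential rate occurs and that faster convergence forces such a parent. For the joint law of the $k$ largest observations, the best attainable rate is $k/n$; see Reiss (1981) and Falk (1989). Falk (1990) treated single order statistics under norming constants common to all ranks. None of this bounds from below the error for one rank $r\ge2$ with its own norming constants.

This paper determines the best rates for that problem. Put
$$
\Delta_{n,r}(F,H)=\inf_{a>0,\ b\in\mathbb R}\ \sup_x\big|\mathbb P(M_{n,r}\le ax+b)-H(x)\big|, \tag{1.2}
$$
and write $\Delta_{n,r}(F,\gamma)$ when $H=H_{\gamma,r}$. We minimize its asymptotic size over all $F$. A transformed sample is again an i.i.d. sample, so this covers every transformation of the observations that does not depend on $n$. The answers involve the exponent
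$$
\kappa=2\quad\text{if }\gamma\ne1,\qquad\qquad\kappa=4\quad\text{if }\gamma=1. \tag{1.3}
$$

We describe a parent by the nonincreasing function $Q(t)=F^{\leftarrow}(e^{-t})$, $t>0$. Then $M_{n,r}$ has the law of $Q(E_{n,r})$, where $E_{n,r}$ is the $r$th smallest of $n$ standard exponential variables. The density of $E_{n,r}$ is proportional to
$$
\{\sinh(t/2)\}^{r-1}e^{-Nt},\qquad N=n-(r-1)/2. \tag{1.4}
$$

Two ideas behind the upper bounds are classical. The first is to expand the incomplete beta function in powers of $N^{-2}$; see Wise (1950), Bol'shev (1963) and Doman (1996). The second is to choose a transformation through its effect on skewness, as in Wilson and Hilferty (1931) and Borges (1970). The lower bounds rest on the fact that one parent must serve many sample sizes. We apply a linear functional to the error at each sample size and show that the contribution of the parent telescopes on averaging. This requires no regularity of $F$ and gives the sharp constants.

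The theorems are stated in Section 2. Section 3 contains five lemmas, followed by the proofs of the theorems.

## 2 Main results

The density of $H_{\gamma,r}$ at the point $\phi_\gamma(s)$ is $w(s)=s^{r+\gamma}e^{-s}/(r-1)!$. Define
$$
R(s)=\begin{cases}\dfrac{r-1}{24}\,s^{1-\gamma},&\gamma\ne1,\\[2mm] \dfrac{r-1}{2880}\,\{4(r-2)s-s^2\},&\gamma=1,\end{cases}
$$
and
$$
C_{r,\gamma}=\min_{a,b,c\in\mathbb R}\ \sup_{s>0}\ w(s)\,\big|R(s)-a-b\phi_\gamma(s)-c\phi_{\gamma-\kappa}(s)\big|. \tag{2.1}
$$

**Theorem 2.1.** *Fix $r\ge2$ and $\gamma\in\mathbb R$. Then $0<C_{r,\gamma}<\infty$, and the following hold.*

(i) *For each $C<C_{r,\gamma}$ there are $A>1$ and $n_0$ such that, for every distribution function $F$ and every $n\ge n_0$,*
$$
\max_{n\le m\le An}m^\kappa\Delta_{m,r}(F,\gamma)\ge C.
$$

(ii) *We have*
$$
\min_F\ \limsup_{n\to\infty}\ n^\kappa\Delta_{n,r}(F,\gamma)=C_{r,\gamma}.
$$
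*The minimum is attained if $Q(t)=\phi_\gamma(t)+c\phi_{\gamma-\kappa}(t)$ for all small $t$, where $c$ comes from a minimizer in (2.1).*

(iii) *If $\gamma_n\to\gamma$, then $\limsup_{n\to\infty}n^\kappa\Delta_{n,r}(F,\gamma_n)>0$ for every $F$.*

For growing ranks, let $F_\gamma$ be the parent whose function $Q$ is
$$
q_\gamma(t)=\int_t^1\{4\sinh(u/4)\}^{-\gamma-1}\{\cosh(u/4)\}^{\gamma-1/3}\,du. \tag{2.2}
$$
Let $\Phi$ be the standard normal distribution function, and put
$$
\mathcal E=\min_b\sup_x|x^3-bx|\,\Phi'(x)\approx0.256,\qquad K_\gamma=\frac{\gamma-1}{144}\ \ (\gamma\ne1),\qquad K_1=-\frac1{1728}.
$$

**Theorem 2.2.** *Let $r_n$ be nondecreasing, with $r_n\to\infty$ and $r_n/n\to0$.*

(i) *For every $\gamma\in\mathbb R$,*
$$
\min_F\ \limsup_{n\to\infty}\ \frac{n^\kappa}{r_n^{\kappa-1}}\,\Delta_{n,r_n}(F,\gamma)=|K_\gamma|\,\mathcal E.
$$
*The minimum is attained by $F_\gamma$, whatever the sequence $r_n$.*

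(ii) *We have*
$$
\min_F\ \limsup_{n\to\infty}\ r_n\,\Delta_{n,r_n}(F,\Phi)=\frac{\mathcal E}{108},
$$
*and the minimum is attained by $F_{-1/3}$.*

The next theorem shows that, for monotone doubling rates, the barrier of Theorem 2.1 is the only difference between the maximum and the other fixed ranks.

**Theorem 2.3.** *Let $F$ be any distribution function and $\gamma\in\mathbb R$. Let $\omega:[1,\infty)\to(0,\infty)$ be nonincreasing, with $\omega(x)\to0$ and $\omega(x)=O(\omega(2x))$ as $x\to\infty$.*

(i) *$\Delta_{n,1}(F,\gamma)=O(\omega(n))$ if and only if $Q(4t)<Q(t)$ for small $t$ and*
$$
\sup_{1\le s\le4}\left|\frac{Q(st)-Q(t)}{Q(4t)-Q(t)}-\frac{\phi_\gamma(s)}{\phi_\gamma(4)}\right|=O(\omega(1/t)),\qquad t\downarrow0. \tag{2.3}
$$

(ii) *For fixed $r\ge2$, $\Delta_{n,r}(F,\gamma)=O(\omega(n))$ if and only if $\Delta_{n,1}(F,\gamma)+n^{-\kappa}=O(\omega(n))$.*

For powered order statistics we obtain a barrier and a converse to the acceleration found by Hall (1980) and Lu and Peng (2019).

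**Corollary 2.1.** *Let $F(0)<1$, fix $p>0$ and $r\ge1$, and put*
$$
D_n=\inf_{a>0,\,b}\ \sup_x\big|\mathbb P(|M_{n,r}|^p\le ax+b)-\Lambda_r(x)\big|.
$$

(i) *If $r\ge2$, then $\limsup_n n^2D_n\ge C_{r,0}$.*

(ii) *If $D_n=O((\log n)^{-2})$, then $-\log(1-F(x))=cx^p+O(\log x)$ as $x\to\infty$, for some $c>0$. In particular, at most one power gives this rate.*

**Remark 2.1.** By Smirnov's theorem, no affinely normalized order statistic of fixed rank $r\ge2$ converges to a nondegenerate law with uniform error $o(n^{-4})$. An error $o(n^{-2})$ forces $\gamma=1$. This index is exceptional because the leading correction $s^{1-\gamma}$ is then constant, so that centering removes it. Theorem 2.1(iii) shows that convergent penultimate indices do not improve either order.

**Remark 2.2.** If $F$ is continuous and $Q^*$ describes an optimal parent, then the monotone map $x\mapsto Q^*(-\log F(x))$ turns $F$ into that parent. Theorems 2.1 and 2.2 therefore give the exact optimum over fixed nondecreasing transformations for each continuous $F$, including every $\mathrm{GED}(v)$.

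**Remark 2.3.** For any single pair $(n,r)$, some $F$ has $\Delta_{n,r}(F,\gamma)=0$. A lower bound that is uniform in $F$ must therefore involve several sample sizes, as in Theorem 2.1(i).

**Remark 2.4.** Theorem 2.3(i) belongs to the line of work on maxima by Smith (1982), Falk and Marohn (1993), Kaufmann (1995) and de Haan and Resnick (1996). We prove it together with (ii), which depends on it.

## 3 The proofs

We write $\phi=\phi_\gamma$ and $q=q_\gamma$. The letters $B$ and $c_0$ denote large and small positive constants, independent of $n$, which may change from line to line.

The first two lemmas give the expansions. For fixed $r$, put $\theta=(r-1)/(24N^2)$, $\theta'=1+(r+1)\theta$, and
$$
\sigma_n(t)=\frac{Nt}{\theta'}\quad(\gamma\ne1),\qquad\sigma_n(t)=\frac{Nt}{\theta'+\theta Nt}\quad(\gamma=1),\qquad W_n=\sigma_n(E_{n,r}).
$$
In both cases $\phi\circ\sigma_n=\alpha_n\circ\phi$ for an increasing affine map $\alpha_n$. Also $n\sigma_n^{-1}(s)\sim s$ uniformly for $0<s\le B\log^2n$.

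**Lemma 3.1.** *For fixed $r\ge1$ there is $R_1\in R+\operatorname{span}\{1,\phi\}$ such that, uniformly in $s>0$,*
$$
\mathbb P(W_n\ge s)=\mathbb P(S_r\ge s)+n^{-\kappa}w(s)R_1(s)+o(n^{-\kappa}). \tag{3.1}
$$
*The function $wR_1$ tends to zero at $0$ and at $\infty$. For $r=1$, $W_n$ has exactly the law of $S_1$.*

*Proof.* The case $r=1$ is clear, so let $r\ge2$. By (1.4), the density of $NE_{n,r}$ at $u$ is proportional to $f_r(u)\exp\{(r-1)\chi(u/N)\}$, where
$$
\chi(t)=\log\frac{\sinh(t/2)}{t/2}=\frac{t^2}{24}-\frac{t^4}{2880}+O(t^6),\qquad0\le\chi(t)\le t/2.
$$
Hence $\mathbb P(W_n>\log^2n)=o(n^{-\kappa})$. We claim that on $s\le\log^2n$ the density of $W_n$ is proportional to
$$
f_r(s)\exp\{N^{-\kappa}U(s)+O(n^{-\kappa-1})\}
$$
for a polynomial $U$ independent of $n$.

If $\gamma\ne1$, the substitution $u=\theta's$ gives $N^{-2}U(s)=\theta\{s^2-(r+1)s\}$.

If $\gamma=1$, we substitute
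$$
u=\frac{\theta's}{1-\theta s}=s+\theta\{(r+1)s+s^2\}+\theta^2\{(r+1)s^2+s^3\}+O(n^{-5}).
$$
The exponent is $-(r+1)\log(1-\theta s)+s-u+(r-1)\chi(u/N)$. Its terms of order $\theta$ cancel, and
$$
N^{-4}U(s)=\theta^2\Big\{\frac32(r+1)s^2+s^3-\frac{s^4}{5(r-1)}\Big\}.
$$

The operator $\mathcal TP=(s-r)P-sP'$ sends $s^j$ to $s^{j+1}-(r+j)s^j$, and $\int_s^\infty f_r\,\mathcal TP=sf_r(s)P(s)$. Thus $U-\mathbb EU(S_r)=\mathcal TP$ for a polynomial $P$. Comparing coefficients gives $P=(r-1)s/24$ if $\gamma\ne1$, and
$$
P=\frac{r-1}{2880}\{4(r-2)s^2-s^3\}+P_1s+P_0
$$
with constants $P_0,P_1$ if $\gamma=1$. Normalizing and integrating the density yields (3.1) with $R_1=s^{-\gamma}P$. ∎

**Lemma 3.2.** *Let $r=r_n\to\infty$, $r/n\to0$ and $\nu=r+\gamma$. Consider either of the following settings.*

(i) *$H_n$ is the distribution function of $\sqrt\nu\,\phi(S_r/\nu)$, $\epsilon_n=r^{\kappa-1}n^{-\kappa}$ and $K=K_\gamma$.*

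(ii) *$\gamma=-1/3$, $H_n=\Phi$, $\epsilon_n=1/r$ and $K=-1/108$.*

*Then $\sup_x(1+|x|)|H_n'(x)-\Phi'(x)|\to0$. Moreover, there are*
$$
\tau_n=-\log(1-r/n)\{1+O(1/r)\},\qquad a_n\sim\tau_n^{-\gamma}r^{-1/2}, \tag{3.2}
$$
*such that $Y_n=\{q(E_{n,r})-q(\tau_n)\}/a_n$ satisfies, uniformly in $x$,*
$$
\mathbb P(Y_n\le x)=H_n(x)-\epsilon_nK(x^3+3x)\Phi'(x)+o(\epsilon_n). \tag{3.3}
$$

*Proof.* (i). Put $\eta=1/\nu$ and
$$
\lambda(t)=\log\{2\sinh(t/2)\}-\eta(2\gamma+\tfrac23)\log\cosh(t/4).
$$
By (1.4) and (2.2), the density of $q(E_{n,r})$ at $q(t)$ is proportional to $e^{\nu\lambda(t)-Nt}$. Near zero, $\lambda'$ is decreasing and
$$
\lambda'(t)=\{(1-e^{-t})^{-1}-\tfrac12\}\{1+O(\eta t^2)\}.
$$
So $\lambda'(\tau)=N/\nu$ has a solution $\tau=\tau_n$ as in (3.2). Define
$$
d=\{-\lambda''(\tau)\}^{-1/2}\sim\tau,\qquad y(t)=\frac{q(t)-q(\tau)}{|q'(\tau)|\,d},\qquad a_n=\frac{|q'(\tau)|\,d}{\sqrt\nu}.
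$$
Then $Y_n=\sqrt\nu\,y(E_{n,r})$. The densities of $y(E_{n,r})$ and $\phi(S_r/\nu)$ are proportional to $e^{\nu\ell}$ and $e^{\nu\ell_0}$, where
$$
\ell(y(t))=\lambda(t)-\lambda(\tau)-\lambda'(\tau)(t-\tau),\qquad\ell_0(\phi(s))=\log s-s+1.
$$

By Stirling's formula, $H_n'(x)=\{\Phi'(0)+o(1)\}e^{\nu\ell_0(x/\sqrt\nu)}$ on its support. We have $\ell_0(y)\sim-y^2/2$ at zero, and $\ell_0\le-c_0$ outside any fixed neighbourhood of zero. Also $(1+|y|)e^{B\ell_0(y)}$ is bounded. These facts give the assertion about $H_n'$.

We now study $\Psi=\ell-\ell_0$, treating $\tau$ and $\eta$ as independent small parameters.

*Step 1: a bound on a wide interval.* We have
$$
\lambda(t)=\log t+bt^2+O(t^4),\qquad-q'(t)=t^{-\gamma-1}\Big\{1+\frac{\gamma-1}{48}t^2+O(t^4)\Big\},
$$
where $b=b(\eta)$ is bounded and both power series are even. Put $t=\tau z$ and $\zeta=\max(z,1/z)$. Suppose that $\zeta\le\tau^{-\delta}$, where $\delta=\delta(\gamma)>0$ is small. Then
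$$
\ell(y(t))=\log z-z+1+b\tau^2(z-1)^2+O(\tau^4\zeta^B),
$$
and $y(t)=\phi(s)$ with $s=z+O(\tau^2\zeta^B)$.

If $\gamma=1$, we have more precisely $y(t)=(1-b\tau^2)(1/z-1)+O(\tau^4\zeta^B)$. Hence $s=z+b\tau^2z(1-z)+O(\tau^4\zeta^B)$, and $\ell_0(y(t))$ has the same term $b\tau^2(z-1)^2$ as $\ell(y(t))$. For every $\gamma$, therefore,
$$
\Psi(y(t))=O(\tau^\kappa\zeta^B),\qquad\zeta\le\tau^{-\delta}. \tag{3.4}
$$

*Step 2: the Taylor expansion.* Near the origin, $\Psi$ is analytic in $(y,\tau^2,\eta)$. By (3.4) it is divisible by $\tau^\kappa$, and by construction $\Psi(0)=\Psi'(0)=\Psi''(0)=0$.

We compute the next two derivatives at $\eta=0$. Put $c=\cosh(\tau/2)$, $\gamma'=\gamma+1/3$ and $\mu=-q''/q'$. Then $d=2\sinh(\tau/2)$, and at $t=\tau$,
$$
d^2\lambda''=-1,\quad d^3\lambda'''=2c,\quad d^4\lambda^{(4)}=-2-4c^2,\quad d\mu=\tfrac23c+\gamma',\quad d^2\mu'=-\tfrac23-\gamma'c.
$$
The chain rule gives
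$$
\ell'''(0)=-d^3(\lambda'''+3\mu\lambda'')=3\gamma'
$$
and
$$
\ell^{(4)}(0)=d^4\{\lambda^{(4)}+6\mu\lambda'''+(11\mu^2+4\mu')\lambda''\}=\tfrac23-11\gamma'^2-\tfrac89c^2+\tfrac43\gamma'c.
$$
Setting $c=1$ gives the derivatives of $\ell_0$. Thus, at $\eta=0$, we have $\Psi'''(0)=0$ and
$$
\Psi^{(4)}(0)=\tfrac49(c-1)(3\gamma-1-2c)=24K_\gamma\tau^\kappa+O(\tau^{\kappa+2}).
$$
It follows that, for $|y|\le y_0$ with $y_0$ small and fixed,
$$
\Psi(y)=\tau^\kappa\{K_\gamma y^4+O(\eta|y|^3+\tau^2y^4+|y|^5)\}. \tag{3.5}
$$

*Step 3: integration.* Let $I$ be the image of $\{\zeta\le\tau^{-\delta}\}$ under $y$. By Chernoff's bounds for the binomial and Poisson laws, each of $y(E_{n,r})$ and $\phi(S_r/\nu)$ falls outside $I$ with probability $O(\tau^{\delta r/2})=o(\epsilon_n)$.

On $I\setminus[-y_0,y_0]$ we have $\ell_0\le-c_0(1+\log\zeta)$, and (3.4) gives $|\Psi|\le|\ell_0|/2$. Hence
$$
e^{\nu\ell_0}|e^{\nu\Psi}-1|\le B\nu\tau^\kappa\zeta^Be^{\nu\ell_0/2}
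$$
there, and the integral of the right side is $O(\tau^\kappa e^{-c_0\nu})$.

On $[-y_0,y_0]$ we have $\ell_0+|\Psi|\le-y^2/4$. Since $\epsilon_n\sim\tau^\kappa/\nu$, (3.5) and dominated convergence now give
$$
\int_{\sqrt\nu I}\Big|H_n'(x)\big\{e^{\nu\Psi(x/\sqrt\nu)}-1\big\}-\epsilon_nKx^4\Phi'(x)\Big|\,dx=o(\epsilon_n).
$$
After normalization, the density of $Y_n$ is $H_n'+\epsilon_nK(x^4-3)\Phi'+o(\epsilon_n)$ in $L^1(\mathbb R)$. Integration gives (3.3).

(ii). For $\gamma=-1/3$,
$$
\ell_0(y)=3\log(1-y/3)-(1-y/3)^3+1=-\frac{y^2}2-\frac{y^4}{108}+O(|y|^5).
$$
Compare $e^{\nu\ell_0}$ with $e^{-\nu y^2/2}$ on $|y|\le y_0$ as in Step 3. The complement has probability $O(e^{-c_0r})$ under both laws. So the distribution function $H_n$ of (i) equals $\Phi+(108r)^{-1}(x^3+3x)\Phi'+o(1/r)$ uniformly. Since $r/n^2=o(1/r)$, the claim follows from (i). ∎

In the next two lemmas, each function $g$ is defined on an interval that eventually contains any given compact subset of $J$.

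**Lemma 3.3.** *Let $h>0$ and $P$ be continuous on an open interval $J$, and let $0<\epsilon_n\to0$. Let $H_n$ be continuous distribution functions with $H_n'\to h$ locally uniformly on $J$. Let $Y_n$ be random variables and $g_n$ nondecreasing functions with*
$$
\sup_x|\mathbb P(g_n(Y_n)\le x)-H_n(x)|\le C\epsilon_n.
$$
*Then the following hold, with all estimates locally uniform on $J$.*

(i) *If $\mathbb P(Y_n\le x)=H_n(x)+O(\epsilon_n)$, then $g_n(x)=x+O(\epsilon_n)$.*

(ii) *If $\mathbb P(Y_n\le x)=H_n(x)+\epsilon_nh(x)P(x)+o(\epsilon_n)$, then*
$$
h(x)\left|\frac{g_n(x)-x}{\epsilon_n}-P(x)\right|\le C+o(1),
$$
*where the $o(1)$ does not depend on the choice of $g_n$.*

*Proof.* Monotonicity gives
$$
\mathbb P(g_n(Y_n)<g_n(x))\le\mathbb P(Y_n\le x)\le\mathbb P(g_n(Y_n)\le g_n(x)).
$$
As $H_n$ is continuous, $|H_n(g_n(x))-\mathbb P(Y_n\le x)|\le C\epsilon_n$. Part (i) follows because $H_n'$ is locally bounded below. Then $H_n(g_n(x))-H_n(x)=h(x)(g_n(x)-x)+o(\epsilon_n)$, which gives (ii). ∎

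All the lower bounds come from the next lemma. Let $\xi,k\in\mathbb R$, $i\in\{1,2\}$ and $J=\phi_\xi((0,\infty))$. We regard a function of $x\in J$ also as a function of $u\in\mathbb R$, through $x=\phi_\xi(e^u)$. With $D=d/du$, put
$$
V_0=\ker D(D+\xi)^i,\qquad V=\ker D(D+\xi)^i(D+\xi-k).
$$
The space $V_0$ contains the affine functions of $x$. The shift $u\mapsto u-y$ is an affine map $A_y$ of $x$, with slope $e^{\xi y}$.

**Lemma 3.4.** *Let $h>0$ and $P$ be continuous on $J$, and let*
$$
0<C<C_*:=\inf_{f\in V}\sup_Jh|P-f|.
$$
*Then there is $L>0$ with the following property. For $0\le y\le L$, let $g_{n,y}$ be nondecreasing, let $T_{n,y}$ be increasing and affine, let $\epsilon_{n,y}>0$, and let $f_{n,y}$ lie in a bounded subset of $V_0$. Conditions (a)–(c) cannot all hold, uniformly in $y$, along any sequence $n\to\infty$:*

(a) *$g_{n,0}\circ T_{n,y}=a_{n,y}g_{n,y}+b_{n,y}$ for some constants $a_{n,y},b_{n,y}$;*

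(b) *the coefficients of $T_{n,y}-A_y$ tend to zero, $\epsilon_{n,0}\to0$, and $\epsilon_{n,y}/\epsilon_{n,0}\to e^{-ky}$;*

(c) *$h(x)\big|\{g_{n,y}(x)-x\}/\epsilon_{n,y}-P(x)-f_{n,y}(x)\big|\le C+o(1)$ locally uniformly on $J$.*

*Proof.* Fix $C'\in(C,C_*)$. The closed sets
$$
\{f\in V:h(u)|P(u)-f(u)|\le C'\},\qquad u\in\mathbb R,
$$
have empty intersection. Since $V$ has finite dimension, some finite subfamily has compact intersection. Hence some finite subfamily, indexed by points $u_j$, has empty intersection. By finite-dimensional duality there is a functional $\mathcal Lf=\sum_jc_jf(u_j)$ with
$$
\sum_j\frac{|c_j|}{h(u_j)}=1,\qquad\mathcal L=0\text{ on }V,\qquad\mathcal LP\ge C'. \tag{3.6}
$$

Put $\rho=k-\xi$ and
$$
\mathcal Bf=\sum_jc_je^{\rho u_j}\int_0^{u_j}e^{-\rho z}f(z)\,dz.
$$
The operator $D-\rho$ maps $e^{\rho u}\int_0^ue^{-\rho z}f(z)\,dz$ to $f$. If $f\in V_0$, the former function therefore lies in $V$. Thus $\mathcal B=0$ on $V_0$.

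Let $I$ be a compact interval containing $0$ and the $u_j$. Let $B_0$ bound $|\mathcal Bf|$ over all measurable $f$ with $h|f-P|\le C'$ on $I$. Choose $L>2B_0/(C'-C)$.

Suppose that (a)–(c) hold, and put $\psi(x)=\{g_{n,0}(x)-x\}/\epsilon_{n,0}$. By (c), $g_{n,y}(x)\to x$ locally uniformly. Evaluating (a) at two points therefore gives $a_{n,y}\to e^{\xi y}$. By (a) again,
$$
\psi(T_{n,y}x)=\frac{a_{n,y}\epsilon_{n,y}}{\epsilon_{n,0}}\cdot\frac{g_{n,y}(x)-x}{\epsilon_{n,y}}+\text{an affine function of }x,
$$
and the first factor tends to $e^{-\rho y}$.

Replace $x$ by $T_{n,y}^{-1}A_yx=x+o(1)$. The affine term stays affine, while $h$, $P$ and $f_{n,y}$ change by $o(1)$. By (c), the functions $\psi_y(u)=e^{\rho y}\psi(u-y)$ therefore satisfy
$$
h\,|\psi_y-P-\tilde f_{n,y}|\le C+o(1)\quad\text{on }I
$$
for some $\tilde f_{n,y}\in V_0$, uniformly in $y$. Hence, for large $n$,
$$
\mathcal L\psi_y\ge C'-C-o(1),\qquad|\mathcal B\psi_y|\le B_0. \tag{3.7}
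$$

On the other hand, $e^{\rho u}\in V$, so $\sum_jc_je^{\rho u_j}=0$. Consequently
$$
\int_0^L\mathcal L\psi_y\,dy=\sum_jc_je^{\rho u_j}\int_{u_j-L}^{u_j}e^{-\rho z}\psi(z)\,dz=\mathcal B\psi_0-\mathcal B\psi_L.
$$
With (3.7), this gives $L(C'-C)\le2B_0$, contrary to the choice of $L$. ∎

**Lemma 3.5.** *Fix $r$ and put $H=H_{\gamma,r}$. Let $G_n$ be nonincreasing on the range of $\sigma_n$, and let $I_n$ be an interval in that range. Then*
$$
\sup_x|\mathbb P(G_n(W_n)\le x)-H(x)|\le\sup_{s\in I_n}|\mathbb P(W_n\ge s)-H(G_n(s))|+\mathbb P(W_n\notin I_n). \tag{3.8}
$$
*If $G_n=\phi+e_n$ and $\sup_{I_n}(1+s)s^\gamma|e_n(s)|\to0$, then, uniformly on $I_n$,*
$$
H(G_n(s))=\mathbb P(S_r\ge s)+\{1+o(1)\}w(s)e_n(s). \tag{3.9}
$$

*Proof.* Let $\delta$ be the right side of (3.8). By monotonicity, $|\mathbb P(W_n\ge s)-H(G_n(s))|\le\delta$ for all $s$ in the range of $\sigma_n$. Since $W_n$ has a continuous law, $H(G_n(W_n))$ is within $\delta$ of a uniform random variable. Thus
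$$
\mathbb P(G_n(W_n)\le x)\le H(x)+\delta,\qquad\mathbb P(G_n(W_n)>x)\le1-H(x)+\delta,
$$
which is (3.8).

Under the last assumption, each point between $\phi(s)$ and $G_n(s)$ equals $\phi(s')$ with $s'/s=1+O(s^\gamma|e_n(s)|)$. Hence $w(s')/w(s)\to1$ uniformly, and the mean value theorem gives (3.9). ∎

**Proof of Theorem 2.1.** Take $\xi=\gamma$, $k=\kappa$, $h=w$ and $P=R_1$ in Lemma 3.4, with $s=e^u$. For $i=1$ we have $V=\operatorname{span}\{1,\phi_\gamma,\phi_{\gamma-\kappa}\}$, so $C_*=C_{r,\gamma}$.

For both values of $i$, the infimum $C_*$ is finite because $wR_1$ is bounded, and it is attained because its sublevel sets are compact. The function $R_1$ contains $e^{(1-\gamma)u}$ if $\gamma\ne1$, and $e^{2u}$ if $\gamma=1$. This exponent is not among $0$, $-\gamma$ and $\kappa-\gamma$. Hence $R_1\notin V$ and $C_*>0$.

(i). We may assume $C>0$. Take $i=1$ and $A=e^L$. If the assertion fails, then along a sequence $n\to\infty$ there are parents $F_n$, with functions $Q_n$, such that
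$$
\Delta_{m,r}(F_n,\gamma)<Cm^{-\kappa}\qquad\text{for }n\le m\le An.
$$
For each such $m$, choose an increasing affine map $\beta_m$ for which the law of $\beta_m(M_{m,r})$ is within $Cm^{-\kappa}$ of $H_{\gamma,r}$. With $m=\lfloor ne^y\rfloor$, put
$$
g_{n,y}=\beta_m\circ Q_n\circ\phi^{-1}\circ\alpha_m^{-1},\qquad T_{n,y}=\alpha_n\circ\alpha_m^{-1},\qquad\epsilon_{n,y}=m^{-\kappa}. \tag{3.10}
$$
Condition (a) is immediate. Condition (b) holds because
$$
T_{n,y}(\phi(s))=\phi(\sigma_n\sigma_m^{-1}s)\to\phi(se^{-y}).
$$
Finally, $g_{n,y}(\phi(W_m))$ has the law of $\beta_m(M_{m,r})$. So Lemmas 3.1 and 3.3 give (c) with $f_{n,y}=0$. This contradicts Lemma 3.4.

(ii). The lower bound follows from (i). For the upper bound, choose $f=a+b\phi+c\phi_{\gamma-\kappa}$ with $\sup w|R_1-f|=C_{r,\gamma}$. The function $\phi+c\phi_{\gamma-\kappa}$ is decreasing near zero, so it agrees there with the function $Q$ of some parent.

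For $s\le\log^2n$, $Q(\sigma_n^{-1}s)$ is an increasing affine function of
$$
\phi(s)+c_nn^{-\kappa}\phi_{\gamma-\kappa}(n\sigma_n^{-1}s),\qquad\text{where }c_n\to c.
$$
We can therefore choose increasing affine maps $\beta_n$ such that $G_n=\beta_n\circ Q\circ\sigma_n^{-1}$ satisfies, uniformly in this range,
$$
G_n(s)=\phi(s)+n^{-\kappa}\big\{f(s)+o(1)\,s^{\kappa-\gamma}(1+|\log s|)\big\}.
$$
Here $s^\gamma f(s)$ is a linear combination of $s^\gamma$, $1$ and $s^\kappa$, with one additional logarithmic term if $\gamma\in\{0,2\}$.

Suppose first that $\gamma\ne-r$. If $\gamma>-r$, choose $r'$ with $\max(0,-\gamma)<r'<r$. If $\gamma<-r$, the boundedness of $wf$ forces the coefficient of $s^\gamma$ to vanish, and we take $r'=1$. In both cases (3.9) applies on $I_n=[n^{-\kappa/r'},\log^2n]$, and $\mathbb P(W_n\notin I_n)=o(n^{-\kappa})$. By (3.1) and (3.9), uniformly on $I_n$,
$$
\mathbb P(W_n\ge s)-H(G_n(s))=n^{-\kappa}\{w(s)(R_1(s)-f(s))+o(1)\}. \tag{3.11}
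$$
Now (3.8) gives the upper bound.

If $\gamma=-r$, then (3.11) holds on $[1/\log n,\log^2n]$. The density of $H$ is at most $w(0+)$, and $wR_1$ vanishes at zero. For $s\le1/\log n$, the left side of (3.11) is therefore at most $n^{-\kappa}\{w(0+)|f(0+)|+o(1)\}$ in absolute value. Since $w(0+)|f(0+)|\le C_{r,\gamma}$, we conclude from (3.8) with $I_n=(0,\log^2n]$.

(iii). Suppose that $\Delta_{n,r}(F,\gamma_n)=o(n^{-\kappa})$. Apply Lemma 3.3 with $Y_n=\phi_{\gamma_n}(W_n)$, $H_n=H_{\gamma_n,r}$ and arbitrarily small $C$. For suitable increasing affine $\beta_n$ we obtain, locally uniformly in $s$,
$$
\beta_n(Q(\sigma_n^{-1}s))=\phi_{\gamma_n}(s)+n^{-\kappa}\{R_1(s)+o(1)\}. \tag{3.12}
$$

We first show that $\delta_n=\gamma_n-\gamma$ is $O(n^{-\kappa})$. The ratio $\mathcal Rf=\{f(4)-f(2)\}/\{f(2)-f(1)\}$ is unchanged by affine maps of $f$, and $\mathcal R\phi_\xi=2^{-\xi}$. Using (3.12) at $n$ and at $2n$, we get
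$$
2^{-\gamma_n}=\mathcal R(\phi_{\gamma_{2n}}\circ\sigma_{2n}\circ\sigma_n^{-1})+O(n^{-\kappa}).
$$
If $\gamma\ne1$, then $\sigma_{2n}\circ\sigma_n^{-1}$ is a dilation, so the ratio on the right is $2^{-\gamma_{2n}}$. If $\gamma=1$, the function inside $\mathcal R$ is an affine function of $(1/s+\vartheta_n)^{\gamma_{2n}}$ with $\vartheta_n=O(n^{-2})$, and
$$
(1/s+\vartheta_n)^{\gamma_{2n}}=s^{-\gamma_{2n}}+\gamma_{2n}\vartheta_n+O(n^{-2}|\delta_{2n}|+n^{-4}).
$$
In both cases,
$$
|\delta_n-\delta_{2n}|\le B(n^{-\kappa}+n^{-2}|\delta_{2n}|).
$$
Summing along $n,2n,4n,\dots$ gives first $\delta_n=O(n^{-2})$ and then $\delta_n=O(n^{-\kappa})$.

It follows that $\phi_{\gamma_m}=\phi_\gamma+\delta_m\partial_\gamma\phi_\gamma+o(m^{-\kappa})$ locally uniformly. The function $\partial_\gamma\phi_\gamma$ lies in $\ker D(D+\gamma)^2$. By (3.12), the array (3.10) with $Q_n=Q$ satisfies (a)–(c) for every $C>0$ and every $L$, with $i=2$ and $f_{n,y}=m^\kappa\delta_m\partial_\gamma\phi_\gamma$. This contradicts Lemma 3.4. ∎

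**Proof of Theorem 2.2.** We treat both parts together, in the notation of Lemma 3.2. In part (i), $H_n$ is of the same type as $H_{\gamma,r_n}$. So in both parts we must show that the least upper limit of $\Delta_{n,r_n}(F,H_n)/\epsilon_n$ is $|K|\mathcal E$.

For fixed $b$, Lemma 3.2 gives, uniformly in $x$,
$$
\mathbb P(Y_n\le x)-H_n((1+b\epsilon_n)x)=-\epsilon_n\{K(x^3+3x)+bx\}\Phi'(x)+o(\epsilon_n).
$$
Optimizing over $b$ proves the upper bound for the stated parents.

For the lower bound, use Lemma 3.4 with $\xi=k=0$, $i=1$, $h=\Phi'$ and $P=-K(x^3+3x)$. Now $A_yx=x+y$, and $V$ consists of the polynomials of degree at most two. Since $h$ is even and $P$ is odd, a best approximation may be taken odd. Hence $C_*=|K|\mathcal E$.

Suppose that $\Delta_{n,r_n}(F,H_n)<C\epsilon_n$ for all large $n$, where $C<C_*$, and let $L$ be given by Lemma 3.4. Put $p_n=r_n/n$. We claim that there are pairs $n<n'$ with
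$$
n\to\infty,\qquad n'/n\to1,\qquad\sqrt{r_n}\,\log(p_n/p_{n'})\ge L. \tag{3.13}
$$
Otherwise there is $\delta>0$ such that a sequence $n_{j+1}=\lceil(1+\delta)n_j\rceil$ satisfies
$$
\log p_{n_{j+1}}\ge\log p_{n_j}-Lr_{n_j}^{-1/2}
$$
for all large $j$. Since $r_n\to\infty$, this makes $r_{n_j}$ grow at least geometrically. Then $\sum_jr_{n_j}^{-1/2}<\infty$, and the same inequality keeps $p_{n_j}$ away from zero. This contradicts $p_n\to0$ and proves (3.13).

For these pairs and $0\le y\le L$, let $m=m(n,y)$ be the first integer in $[n,n']$ with $\sqrt{r_n}\log(p_n/p_m)\ge y$. Since the ranks are nondecreasing, $\log(p_j/p_{j+1})\le1/j$. The overshoot is therefore at most $\sqrt{r_n}/n$. Together with (3.2), this gives, uniformly in $y$,
$$
\frac{r_m}{r_n}\to1,\qquad\frac{\epsilon_m}{\epsilon_n}\to1,\qquad\frac{a_m}{a_n}\to1,\qquad\sqrt{r_n}\,\log\frac{\tau_n}{\tau_m}\to y.
$$

Choose increasing affine $\beta_m$ for which the law of $\beta_m(M_{m,r_m})$ is within $C\epsilon_m$ of $H_m$. Put $\epsilon_{n,y}=\epsilon_m$ and
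$$
g_{n,y}(x)=\beta_m\circ Q\circ q^{-1}\big(q(\tau_m)+a_mx\big),\qquad T_{n,y}(x)=\frac{a_mx+q(\tau_m)-q(\tau_n)}{a_n}.
$$
Then (a) holds. Since $-q'(t)\sim t^{-\gamma-1}$, we have $T_{n,y}(x)\to x+y$, which gives (b). Lemmas 3.2 and 3.3 give (c) with $f_{n,y}=0$. This contradicts Lemma 3.4. ∎

**Proof of Theorem 2.3.** Suppose that $r\ge2$ and $\Delta_{n,r}(F,\gamma)=O(\omega(n))$. Theorem 2.1(i) gives $m\in[n,An]$ with $\omega(n)\ge\omega(m)\ge c_0n^{-\kappa}$. So we may assume throughout that either $r=1$ or $n^{-\kappa}=O(\omega(n))$. With $\epsilon=\omega(n)$, Lemma 3.1 then gives
$$
\sup_s|\mathbb P(W_n\ge s)-\mathbb P(S_r\ge s)|=O(\epsilon). \tag{3.14}
$$
Both parts will follow once we show that $\Delta_{n,r}(F,\gamma)=O(\omega(n))$ is equivalent to the condition on $Q$ in (i).

*Necessity.* Let $n=\lfloor1/t\rfloor$. By (3.14) and Lemma 3.3(i), there is an increasing affine map $\beta_n$ with
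$$
\beta_n(Q(st))=\phi(\sigma_n(st))+O(\epsilon),\qquad1\le s\le4.
$$
The main term is an affine function of $\phi(s)$ whose slope tends to one. This gives $Q(4t)<Q(t)$ and (2.3).

*Sufficiency.* The doubling condition implies $\log(1/\epsilon)=O(\log n)$. Consider the integers $j$ with $\epsilon/4\le2^{-j}\le2\log^2(1/\epsilon)$, and put $\omega_j=\omega(2^jn)$. Then $\omega_j\le\epsilon$ for $j\ge0$, and $\omega_j\le2^{B|j|}\epsilon$ for $j<0$. Thus $\sum_j\omega_j\to0$.

By (2.3) there are affine maps $L_j$, with slopes $l_j>0$, such that
$$
Q(z/n)=L_j(\phi(z))+O(l_j\omega_j2^{j\gamma}),\qquad2^{-j}\le z\le2^{2-j}. \tag{3.15}
$$
Compare the indices $j$ and $j+1$ at $z=2^{-j}$ and $z=2^{1-j}$. This gives $l_{j+1}/l_j=1+O(\omega_j)$, so $l_j\sim l_0$ uniformly. Divide $Q$ by $l_0$, so that $l_0=1$. The same comparison then gives
$$
|L_{j+1}(x)-L_j(x)|\le B\omega_j\{2^{j\gamma}+|x-\phi(2^{-j})|\}. \tag{3.16}
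$$

We claim that some affine map $L_*$ of slope one satisfies
$$
|(L_j-L_*)(\phi(z))|\le B\epsilon(1+j)^2z^{-\gamma},\qquad j\ge0,\quad2^{-j}\le z\le2^{2-j}. \tag{3.17}
$$
If $\gamma\ge0$, take $L_*=L_0$ and sum (3.16). If $\gamma<0$, put $x_*=-1/\gamma$, so that $|\phi(z)-x_*|=z^{-\gamma}/|\gamma|$. Let $L_*$ agree at $x_*$ with the map $L_j$ of largest index. Summing (3.16) at $x_*$ gives $|(L_j-L_*)(x_*)|\le B\epsilon2^{j\gamma}$. Since also $|l_j-1|\le B\epsilon j$, we obtain (3.17).

For $j<0$, summing (3.16) from $j$ to $-1$ shows that the left side of (3.17) is at most $B\epsilon z^B$. With (3.15), it follows that
$$
L_*^{-1}(Q(z/n))=\phi(z)+O\big(\epsilon z^{-\gamma}(z^{-1/2}+z^B)\big),\qquad\epsilon/2\le z\le2\log^2(1/\epsilon).
$$
In this range $s=\sigma_n(z/n)\sim z$ uniformly, and $\phi(s)$ is an affine function of $\phi(z)$ with slope tending to one. So an increasing affine image $G_n$ of $Q\circ\sigma_n^{-1}$ satisfies
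$$
G_n(s)=\phi(s)+O\big(\epsilon s^{-\gamma}(s^{-1/2}+s^B)\big)\quad\text{on }I_n=[\epsilon,\log^2(1/\epsilon)].
$$
By (3.14), $\mathbb P(W_n\notin I_n)=O(\epsilon)$. Lemma 3.5 and (3.14) now give $\Delta_{n,r}(F,\gamma)=O(\epsilon)$. ∎

**Proof of Corollary 2.1.** Let $\tilde F$ be the distribution function of $\max(X_1,0)^p$, and let $\tilde Q$ correspond to it. Since $\mathbb P(M_{n,r}<0)$ decays exponentially, so does $D_n-\Delta_{n,r}(\tilde F,0)$. Part (i) follows from Theorem 2.1.

For (ii), Theorem 2.3 gives (2.3) for $\tilde Q$, with $\gamma=0$ and $\omega(x)=(\log2x)^{-2}$. Put $d_j=\tilde Q(2^{-j-1})-\tilde Q(2^{-j})$. Taking $s=2$ and $t=2^{-j-2}$, we get
$$
\frac{d_{j+1}}{d_j+d_{j+1}}=\frac12+O(j^{-2}).
$$
Hence $d_j=d+O(1/j)$ for some $d>0$. Summation and monotonicity give
$$
\tilde Q(t)=c^{-1}\log(1/t)+O(\log\log(1/t)),\qquad c=(\log2)/d.
$$
Inverting this relation, and using $-\log F(x)\sim1-F(x)$, proves (ii). ∎
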